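# Eigenvalue Clustering and the Sharp Number of Outliers for Products of g-Toeplitz Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T_{n,g}(f)=[\hat f_{r-gj}]_{r,j=0}^{n-1}$. We study the products $T_{n,g_1}(f_1)\cdots T_{n,g_k}(f_k)$, where the $g_i$ are positive integers with $\Gamma=g_1\cdots g_k\ge2$. We prove that their eigenvalues cluster at zero for all integrable symbols, and then count the outliers. For symbols of modulus at most one, we find the exact worst-case exponent of growth of the number of eigenvalues outside any disc centered at zero, in the continuous class and in every Hölder–Zygmund class. With the same normalization, the radius $\Gamma^{-1/2}$ is critical. Above it, the bound $o(n)$ improves by a power of $n$ for all bounded symbols. Below it, $o(n)$ cannot be improved even for continuous symbols. The clustering result extends to sums of products in the block multilevel setting.

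**AMS SC:** 15A18, 15B05, 47B35.

## 1. Introduction

Let $f$ be integrable on $\mathbb T=(-\pi,\pi]$, with Fourier coefficients $\hat f_r$, and let $g$ be a positive integer. The $g$-Toeplitz matrix with symbol $f$ is $T_{n,g}(f)=[\hat f_{r-gj}]_{r,j=0}^{n-1}$. For $g\ge2$ it represents upsampling followed by convolution, the basic step of subdivision schemes and of multigrid prolongation. We consider
$$A_n=T_{n,g_1}(f_1)\cdots T_{n,g_k}(f_k),\qquad \Gamma=g_1\cdots g_k\ge2, \tag{1}$$
and the number $N_{n,\epsilon}$ of eigenvalues of $A_n$ of modulus at least $\epsilon$, counted with algebraic multiplicity.

For ordinary Toeplitz matrices, Serra-Capizzano, Sesana and Strouse [11] proved that the eigenvalues of $T_{n,1}(f_1)T_{n,1}(f_2)$ are distributed as $f_1f_2$ when the symbols are bounded and their product is real. We do not revisit that case. For $g\ge2$, the singular values of $T_{n,g}(f)$ have a nontrivial distribution [7]. In contrast, Serra-Capizzano and Sesana [10] conjectured that the eigenvalues cluster at zero for symbols in the Wiener class. Ngondiep treated one matrix with a bounded real symbol in [5].

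The closest earlier result is the main theorem of Ngondiep [6]. It gives $N_{n,\epsilon}=o(n)$ for $T_{n,g}(f_1)T_{n,g}(f_2)$, $g\ge 2$, when the symbols are bounded and their Fejér means satisfy an additional identity. Its proof also takes $f_1f_2$ to be real. That paper asks whether the boundedness or the identity can be dropped, and reports experiments suggesting a strong cluster.

We obtain the following results.

1. The estimate $N_{n,\epsilon}=o(n)$ holds for every product (1) with complex integrable symbols. This answers both questions of [6] and contains the conjecture of [10].
2. For symbols of modulus at most one and smoothness $\alpha\ge0$, we determine the exact worst-case exponent of growth of $N_{n,\epsilon}$, for every $\epsilon\in(0,1)$. This is the main contribution. For continuous symbols and $\epsilon=\Gamma^{-s}$, the exponent is $\min(1,2s)$.
3. For measurable symbols of modulus at most one, a power saving holds when $\epsilon>\Gamma^{-1/2}$, and no general bound better than $o(n)$ holds when $\epsilon<\Gamma^{-1/2}$.
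4. The cluster is strong for $C^\infty$ symbols, but no finite smoothness guarantees this.

Some of the methods have precedents elsewhere. Counting eigenvalues by iterating a logarithmic number of times and estimating a Hilbert–Schmidt norm is the approach of Dyatlov and Jin [2] to open quantum baker's maps. Our frequency-dependent truncation of the symbols is a form of Bony's paraproduct. Our extremal examples rest on a cyclic shift of digits, as do $g$-circulants [10] and the Walsh models of Nonnenmacher and Zworski [8]. The positive half of item 4 adapts the standard quasi-compactness argument for transfer operators [9] (see also [3, Section 7]) and is included for completeness.

Section 2 fixes notation and tools. Section 3 states the main theorem and proves the upper bounds. Section 4 treats block multilevel matrices, Section 5 constructs the examples that give the lower bounds, and Section 6 lists what remains open.

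## 2. Definitions and basic tools

The measure on $\mathbb T$ is normalized, and $x_+=\max(x,0)$. Eigenvalues $\lambda_j(X)$ are ordered by decreasing modulus. Singular values $\sigma_j(X)$ are ordered decreasingly and continued by zeros. We write $\|X\|$, $\|X\|_1$ and $\|X\|_2$ for the spectral, trace and Hilbert–Schmidt norms. We use the classical inequalities [1]
$$\sigma_{i+j+1}(X+Y)\le\sigma_{i+1}(X)+\sigma_{j+1}(Y),\qquad \sigma_{i+j+1}(XY)\le\sigma_{i+1}(X)\sigma_{j+1}(Y), \tag{2}$$
and Weyl's inequality $\prod_{j\le N}|\lambda_j(X)|\le\prod_{j\le N}\sigma_j(X)$.

**Definition 2.1.** The sequence $\{A_n\}$ is *weakly clustered at zero* if $N_{n,\epsilon}=o(n)$ for every $\epsilon>0$. This is also written $\{A_n\}\sim_\lambda(0,\mathbb T)$. It is *strongly clustered at zero* if $N_{n,\epsilon}=O(1)$ for every $\epsilon>0$.

**Definition 2.2.** Let $\mathcal C^0$ be the space of continuous periodic functions. For $\alpha>0$, we write $f\in\mathcal C^\alpha$ if there is a constant $C$ such that, for every $b>0$, some trigonometric polynomial of degree at most $b$ is within $Cb^{-\alpha}$ of $f$ in the uniform norm.

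This is the Hölder–Zygmund class. It contains the usual class $C^\alpha$, and equals it when $\alpha$ is not an integer [13, Chapter III]. If $\|f\|_\infty\le1$, the polynomial can be rescaled to have norm at most one, at the price of doubling $C$.

Put $e_j(t)=e^{ijt}$. A *window* is the orthogonal projection of $L^2(\mathbb T)$ onto the span of the $e_j$ with $j$ in a finite interval. Let $P$ be the window of $[0,n)$. For bounded $u$ and an integer $d\ge1$, define
$$(S_d(u)v)(t)=u(t)v(dt).$$
Then
$$T_{n,d}(u)=PS_d(u)P,\qquad \|S_d(u)\|\le\|u\|_\infty,\qquad S_d(u)S_{d'}(u')=S_{dd'}\big(u\cdot u'(d\,\cdot)\big). \tag{3}$$

Given dilations $d_1,d_2,\dots$, we always write $D_l=d_1\cdots d_l$ and $D_0=1$. If $u_1,\dots,u_l$ are trigonometric polynomials of degree at most $b$, induction shows that $S_{d_l}(u_l)\cdots S_{d_1}(u_1)e_j$ has its frequencies in
$$[D_l(j-lb),\,D_l(j+lb)]. \tag{4}$$
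This remains true when windows are inserted between the factors.

**Lemma 2.1.** *Let $\|X\|\le1$, $L\ge1$, and $X^L=Y+Z$ with $\operatorname{rank}Z\le r$. Let $N$ be the number of eigenvalues of $X$ of modulus at least $\epsilon\in(0,1)$.*

*(i) If $\|Y\|\le\epsilon^{(1+\eta)L}$ with $\eta>0$, then $N\le(1+1/\eta)r$.*

*(ii) In all cases, $N\le(L+1)r+2\epsilon^{-2L-2}\|Y\|_2^2$.*

*Proof.* We may assume $N>r$. Weyl's inequality and (2) give
$$\epsilon^{LN}\le\prod_{j\le N-r}\sigma_j(Y).$$
In case (i) this yields $N\ge(1+\eta)(N-r)$, as required.

For (ii), assume $N>(L+1)r$, so that $N/(N-r)\le1+1/L\le2$. The arithmetic–geometric mean inequality gives $\epsilon^{2L+2}\le\|Y\|_2^2/(N-r)\le2\|Y\|_2^2/N$. ∎

## 3. Spectral results for the sequences of products

For $\alpha\ge0$ and $s>0$, define
$$\gamma_\alpha(s)=\max\left\{0,\ \ 1-\frac{2\alpha}{2s-1},\ \ \sup_{p=1,2,\dots}\min\left(\frac p{p+1},\ \frac{2p(s-p\alpha)}{p+2s}\right)\right\}, \tag{5}$$
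where the middle entry is omitted if $s\le\frac12$. In particular $\gamma_0(s)=\min(1,2s)$. For $\alpha>0$ we have $\gamma_\alpha(s)<1$, and $\gamma_\alpha(s)>0$ exactly when $s>\alpha$.

**Theorem 3.1.** *Fix positive integers $g_1,\dots,g_k$ with $\Gamma\ge2$, and let $A_n$ be given by (1).*

**(a)** *If $f_1,\dots,f_k\in L^1(\mathbb T)$, then $\{A_n\}\sim_\lambda(0,\mathbb T)$.*

*In the remaining statements, all symbols satisfy $\|f_i\|_\infty\le1$, and $\epsilon=\Gamma^{-s}$ with $s>0$.*

**(b)** *For every $\alpha\ge0$,*
$$\sup_{f_1,\dots,f_k\in\mathcal C^\alpha}\ \limsup_{n\to\infty}\frac{\log(1+N_{n,\epsilon})}{\log n}=\gamma_\alpha(s).$$

**(c)** *If $s<\frac12$, then $N_{n,\epsilon}=O(n^{1/(2-2s)}\log n)$, with no regularity assumption. If $s>\frac12$, then for every positive sequence $\eta_n\to0$ there are continuous symbols such that $N_{n,\epsilon}\ge\eta_nn$ for infinitely many $n$.*

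**(d)** *If $f_1,\dots,f_k\in\mathcal C^\alpha$ and $s<\alpha$, then $N_{n,\epsilon}=O(1)$.*

For nonzero bounded symbols that are not normalized, the radius becomes $\Gamma^{-s}\prod\|f_i\|_\infty$. The setting of [6] is $k=2$, $g_1=g_2=g$.

We need a second description of (5). For $0<\gamma<1$, let $\mathcal X_\gamma$ consist of $1-\gamma$ and the numbers $\gamma/p\le1-\gamma$, where $p$ is a positive integer. Put $\varphi(x)=\dfrac{\gamma(\alpha+x/2)}{x(1-x)}$, so that
$$\varphi(1-\gamma)=\frac12+\frac{\alpha}{1-\gamma},\qquad \varphi(\gamma/p)=\frac{p\alpha+\gamma/2}{1-\gamma/p}.$$
The condition $\gamma/p\le1-\gamma$ means $\gamma\le p/(p+1)$. Comparing these two values with $s$ and solving for $\gamma$, we obtain
$$\gamma<\gamma_\alpha(s)\ \Longrightarrow\ \varphi(x)<s\ \text{ for some }x\in\mathcal X_\gamma, \tag{6}$$
$$\alpha>0,\ \ \gamma>\gamma_\alpha(s)\ \Longrightarrow\ \min_{\mathcal X_\gamma}\varphi>s. \tag{7}$$
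The minimum in (7) exists because $\varphi(\gamma/p)\ge p\alpha$.

### 3.1. Integrable symbols

**Proposition 3.1.** *If all $f_i$ are integrable, then $N_{n,\epsilon}=o(n)$ for every $\epsilon>0$.*

*Proof.* By scaling, assume $\|f_i\|_{L^1}\le1$. The matrix $T_{n,g}(f)$ is the integral of $f(t)$ times the rank-one matrix $[e^{-irt}e^{igjt}]_{r,j}$, whose trace norm is $n$. Hence
$$\sigma_j(T_{n,g}(f))\le \|f\|_{L^1}\,n/j.$$

Fix $0<c<\frac14$ and $L$ with $\Gamma^{-L}<c$, and put $m=kL$. Given $\delta>0$, form $B_n$ by replacing each $f_i$ in (1) with a Fejér mean at $L^1$ distance at most $\delta$. These means have $L^1$ norm at most one. Telescoping and (2) give, for $1\le j\le n$,
$$\sigma_j(A_n^L)\le C(n/j)^m,\qquad \sigma_j(A_n^L-B_n^L)\le C\delta(n/j)^m, \tag{8}$$
with $C$ depending only on $m$. If the means have degree at most $b$, then by (4) the columns of $B_n^L$ of index at least $n\Gamma^{-L}+mb$ vanish. So $\operatorname{rank}B_n^L\le cn$ for large $n$.

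Take $j=\lceil cn\rceil$. Then $\sigma_{2j}(A_n^L)\le C\delta c^{-m}$ for large $n$. Since $\delta$ is arbitrary, $\sigma_{2j}(A_n^L)\to0$. By Weyl's inequality, (8) and $(2j)!\ge(2j/e)^{2j}$,
$$|\lambda_{3j}(A_n)|^{3jL}\le\big(C(e/c)^m\big)^{2j}\,\sigma_{2j}(A_n^L)^j.$$
Thus $\lambda_{3j}(A_n)\to0$, and $\limsup N_{n,\epsilon}/n\le3c$. Let $c\to0$. ∎

### 3.2. Bounded and continuous symbols

For the rest of Section 3, $\|f_i\|_\infty\le1$ and $\epsilon=\Gamma^{-s}$. The next lemma says that a total dilation $D$ reduces the Hilbert–Schmidt norm by about $D^{-1/2}$, in spite of the intermediate truncations.

**Lemma 3.1.** *Let $S_l=S_{d_l}(u_l)$ with $\|u_l\|_\infty\le1$. Let $E_1,\dots,E_m$ be windows, with $\operatorname{rank}E_m\le R$, and put $X=E_mS_m\cdots E_1S_1$.*

*(i) There are integers $0\le c_l<D_l$ such that, if $E_l'$ is the window $E_l$ translated by $-c_l$, then $X'=E_m'S_m\cdots E_1'S_1$ satisfies $\|X'\|_2^2\le R/D_m$.*

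*(ii) $\|X\|_2\le4^m(1+R/D_m)^{1/2}$.*

*Proof.* (i) Let $V$ be multiplication by $e^{it}$, and put $G_l^a=E_lV^aS_l$ for $0\le a<d_l$. The isometries $V^aS_{d_l}(1)$ have orthogonal ranges that span $L^2$. Therefore
$$\sum_aG_l^a(G_l^a)^*=E_l|u_l|^2E_l\le E_l\le I.$$
Summing successively over $a_1,\dots,a_m$ and taking the trace gives
$$\sum_{a_1,\dots,a_m}\|G_m^{a_m}\cdots G_1^{a_1}\|_2^2\le R.$$
There are $D_m$ terms, so one of them is at most $R/D_m$. For that term, set $c_0=0$ and $c_l=d_lc_{l-1}+a_l<D_l$. Since $S_lV^c=V^{d_lc}S_l$ and $E_lV^{c_l}=V^{c_l}E_l'$, we have $G_m^{a_m}\cdots G_1^{a_1}=V^{c_m}X'$.

(ii) We use induction on $m$. Apply (i) with the last window extended by $D_m$ points to the right. Its translate still contains $E_m$, so
$$X''=E_mS_mE_{m-1}'S_{m-1}\cdots E_1'S_1$$
satisfies $\|X''\|_2^2\le1+R/D_m$. By telescoping,
$$\|X-X''\|_2\le\sum_{l<m}\|(E_l-E_l')S_lE_{l-1}\cdots E_1S_1\|_2.$$
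Each $E_l-E_l'$ is a difference of two windows of rank at most $D_l$. By the induction hypothesis, the sum is at most $2\sqrt2\sum_{l=1}^{m-1}4^l\le4^m-4$. This proves (ii), including the case $m=1$. ∎

From now on we write
$$A_n^L=T_m\cdots T_1,\qquad m=kL,\qquad T_l=T_{n,d_l}(u_l), \tag{9}$$
where the pairs $(d_l,u_l)$ run periodically through $(g_k,f_k),\dots,(g_1,f_1)$. Thus $D_{l+k}=\Gamma D_l$.

**Proposition 3.2.** *If $s<\frac12$, then $N_{n,\epsilon}=O(n^{1/(2-2s)}\log n)$.*

*Proof.* Apply Lemma 3.1(i) to (9), with all $E_l=P$, and put $Y=PX'P$. Then $\|Y\|_2^2\le n\Gamma^{-L}$ and $\operatorname{rank}(A_n^L-Y)\le2\sum_lD_l\le4k\Gamma^L$. Lemma 2.1(ii) gives
$$N_{n,\epsilon}\le4k(L+1)\Gamma^L+2\epsilon^{-2}n\Gamma^{-(1-2s)L}.$$
Choose $L$ with $\Gamma^L\asymp n^{1/(2-2s)}$. ∎

**Proposition 3.3.** *If all $f_i$ are continuous, then $N_{n,\epsilon}=O(n^{2s+\eta})$ for every $\eta>0$.*

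*Proof.* Fix an integer $\ell\ge1$, and put $m=k\ell$ and $\delta=1/(m4^m)$. Form $B_n$ from Fejér means within $\delta$ of the $f_i$ in the uniform norm. Deleting the intermediate projections in $B_n^\ell$ gives, by (3), a matrix $T_{n,\Gamma^\ell}(\Psi)$ with $\|\Psi\|_\infty\le1$.

These two matrices have the same $j$th column whenever the interval (4), with $l=m$, lies in $[0,n)$ or in $[n,\infty)$. In the first case no projection has any effect, and in the second both columns vanish. Only $O(1)$ columns remain. Hence
$$H=T_{n,\Gamma^\ell}(\Psi)+(A_n^\ell-B_n^\ell)$$
differs from $A_n^\ell$ by a matrix of bounded rank.

Let $L$ be the least integer with $\Gamma^{\ell L}\ge n$. The difference $A_n^\ell-B_n^\ell$ is a sum of $m$ products of $m$ factors, each product containing a symbol of norm at most $\delta$. Expanding $H^L$ and applying Lemma 3.1(ii) to each term, we get
$$\|H^L\|_2\le\sqrt2\,(4+m\delta4^m)^L=\sqrt2\cdot5^L.$$
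Moreover $\operatorname{rank}(A_n^{\ell L}-H^L)=O(L)$. By Lemma 2.1(ii),
$$N_{n,\epsilon}=O\big(L^2+25^L\Gamma^{2s\ell L}\big)=O\big(n^{2s+(\log_\Gamma25)/\ell}\big).$$
It remains to take $\ell$ large. ∎

### 3.3. Symbols of positive smoothness

The following lemma produces the exponent (5). In its application, $\tau_j$ is the time at which the rough part of a symbol acts for the $j$th time, and $a_j$ is the frequency at that moment, both on a logarithmic scale.

**Lemma 3.2.** *Let $\alpha>0$, $0<\gamma<1$ and $s_*=\min_{\mathcal X_\gamma}\varphi$. Let $\tau_0=0,\tau_1,\dots,\tau_h$ be real, and let $a_j\in[\gamma,1]$ and $x_j\ge0$ for $1\le j\le h$. Suppose that, for all $0\le i<j\le h$,*
$$\sum_{i<l<j}x_l<\gamma\quad\Longrightarrow\quad\tau_j-\tau_i\le a_j-\gamma+\sum_{i<l<j}x_l. \tag{10}$$
*Then $\sum_{j=1}^h(\alpha a_j+x_j/2)\ge s_*(\tau_h-1)$.*

*Proof.* On $[0,1-\gamma)$, define
$$\psi(x)=\frac{\alpha-(s_*-\frac12)x}{s_*(1-\gamma-x)}=\frac{s_*-\frac12}{s_*}+\frac{\alpha-(s_*-\frac12)(1-\gamma)}{s_*(1-\gamma-x)}.$$
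The last numerator is nonnegative because $s_*\le\varphi(1-\gamma)$. So $\psi$ is nondecreasing and convex, and $\psi(0)>0$. Put $\pi_j=1$ if $x_j\ge a_j-\gamma$, and $\pi_j=\min(1,\psi(x_j))$ otherwise.

We first check that
$$s_*\big[\pi_j(a_j-\gamma)+(1-\pi_j)x_j\big]\le\alpha a_j+x_j/2. \tag{11}$$
For $a\in[\gamma,1]$, the inequality $s_*\le\varphi(1-\gamma)$ gives
$$s_*(a-\gamma)\le\frac{a-\gamma}2+\alpha\frac{a-\gamma}{1-\gamma}\le\frac{a-\gamma}2+\alpha a. \tag{12}$$
This proves (11) when $x_j\ge a_j-\gamma$. Otherwise $\gamma+x_j<a_j\le1$. With $\pi_j$ and $x_j$ held fixed, (11) is affine in $a_j$. It holds at $a_j=\gamma+x_j$ by (12), and at $a_j=1$ because $\pi_j\le\psi(x_j)$. Hence it holds in between.

Next, for any set of indices,
$$\sum x_l\ge\gamma\quad\Longrightarrow\quad\sum\pi_l\ge1. \tag{13}$$
This is clear if some $\pi_l$ equals $1$. Otherwise, let the set have $p$ elements. Every $x_l$ in it is less than $1-\gamma$, so $\gamma/p\in\mathcal X_\gamma$. Convexity and monotonicity give $\sum\pi_l\ge p\psi(\gamma/p)$. Finally, $p\psi(\gamma/p)\ge1$ is equivalent to $s_*\le\varphi(\gamma/p)$.

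We now select indices by systematic sampling. Take $\xi$ uniform in $[0,1)$, and mark $j\in\{1,\dots,h-1\}$ when
$$[\pi_1+\dots+\pi_{j-1},\ \pi_1+\dots+\pi_j)$$
meets $\xi+\mathbb Z$. This has probability $\pi_j$. Mark also $0$ and $h$.

The indices strictly between two consecutive marks satisfy $\sum\pi_l<1$, and hence $\sum x_l<\gamma$ by (13). Add (10) over consecutive marks and take expectations:
$$\tau_h\le1+\sum_{j=1}^{h-1}\big[\pi_j(a_j-\gamma)+(1-\pi_j)x_j\big].$$
The lemma follows from (11). ∎

**Proposition 3.4.** *Let $\alpha>0$, $f_1,\dots,f_k\in\mathcal C^\alpha$ and $\gamma_\alpha(s)<\gamma<1$. Then $N_{n,\epsilon}\le n^\gamma(\log n)^C$ for some $C$ and all large $n$.*

*Proof.* We write $U\lesssim U'$ if $U\le(\log n)^CU'$ for large $n$, with $C$ independent of $n$ and of the term under consideration.

By (7), $s_*=\min_{\mathcal X_\gamma}\varphi>s$. Fix $s'\in(s,s_*)$, a number $Q>2$ with $s_*(Q-2)>s'Q$, and an integer $J\ge s_*Q/(\alpha\gamma)$. Put
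$$\nu=2\Gamma n,\qquad L=\lceil Q\log_\Gamma\nu\rceil,\qquad r=\lceil\nu^\gamma\rceil,$$
and use the notation (9), so that $m=O(\log n)$. Split
$$P=F_0+\sum_RF_R, \tag{14}$$
where $F_0$ is the window of $[0,r)$, and $F_R$ is the window of $[R,2R)\cap[0,n)$ for $R=r,2r,4r,\dots$ below $n$.

*Step 1: excursions.* Fix $i$ and $R$, and put $R_l=RD_l/D_i$ for $l\ge i$. For $l>i$, choose a trigonometric polynomial $\tilde u_l$ with
$$\deg\tilde u_l\le\frac{R_l}{2m},\qquad\|\tilde u_l\|_\infty\le1,\qquad\|u_l-\tilde u_l\|_\infty\lesssim R_l^{-\alpha}.$$
Let $\tilde T_l=T_{n,d_l}(\tilde u_l)$; these matrices depend on $i$ and $R$. Then
$$T_m\cdots T_{i+1}F_R=\tilde T_m\cdots\tilde T_{i+1}F_R+\sum_{l=i+1}^mT_m\cdots T_{l+1}(T_l-\tilde T_l)\tilde T_{l-1}\cdots\tilde T_{i+1}F_R. \tag{15}$$

By induction, the range of $\tilde T_l\cdots\tilde T_{i+1}F_R$ has its frequencies in
$$\Big[R_l\Big(1-\frac{l-i}{2m}\Big),\ R_l\Big(2+\frac{l-i}{2m}\Big)\Big]\subset[R_l/2,\,3R_l),$$
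and this holds even before the last projection $P$ is applied. So the product vanishes if $R_l\ge2n$, and its last projection can be deleted if $R_l\le n/3$.

We call
$$X=F_{R'}(T_l-\tilde T_l)\tilde T_{l-1}\cdots\tilde T_{i+1}F_R\qquad(R,R'\ge r)$$
an *excursion*. If $X\ne0$, then $R_{l-1}<2n$, so $R_l<\nu$. The sequence $R_j$ is nondecreasing and $R_{j+3k}\ge8R_j$. Hence at most $3k$ indices satisfy $n/3<R_j<2n$.

Delete the other intermediate projections and merge factors by (3). A nonzero excursion is then a product of at most $3k+1$ operators $S_d(u)$ separated by windows. Its total dilation is $D_l/D_i$, and the product of the uniform norms of its symbols is $\lesssim R_l^{-\alpha}$.

*Step 2: expansion of $A_n^L$.* Insert (14) on the right of $A_n^L$ and apply (15). In each term of the sum, insert (14) to the left of $T_l-\tilde T_l$, and repeat. Stop expanding a term as soon as it is of one of the following types:

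- **(I)** it contains $F_0$;
- **(II)** it contains $J$ excursions;
- **(III)** it equals $\tilde T_m\cdots\tilde T_{l_h+1}F_R\,X_h\cdots X_1$, where $h<J$ and $X_j$ is an excursion ending at step $l_j$, with $l_0=0$.

Since $J$ is fixed, the number of terms is $\lesssim1$. A term of type (I) has rank at most $r$. A term of type (II) has norm $\lesssim\nu^{-\alpha\gamma J}\le\nu^{-s_*Q}$.

*Step 3: terms of type (III).* Consider a nonzero such term. Write the left endpoints of its successive windows $F_R$ as $\nu^{b_0},\dots,\nu^{b_h}$, so that $b_j\ge\gamma$. Put
$$\tau_j=\log_\nu D_{l_j},\qquad a_j=b_{j-1}+\tau_j-\tau_{j-1}.$$
Step 1 gives $a_j\in[\gamma,1]$. Applied to the final product $\tilde T_m\cdots\tilde T_{l_h+1}F_R$, it also gives $D_m/D_{l_h}<\nu$. Hence $\tau_h\ge Q-1$.

We have $\|X_j\|\lesssim\nu^{-\alpha a_j}$. For $i<j$, Lemma 3.1(ii) applies to $X_j\cdots X_{i+1}$ with at most $J(3k+1)$ factors. Together with $\sigma_{r+1}(X)\le\nu^{-\gamma/2}\|X\|_2$, it gives
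$$\sigma_{r+1}(X_j\cdots X_{i+1})\lesssim\nu^{-\alpha(a_{i+1}+\dots+a_j)-w_{ij}/2},\qquad w_{ij}=\gamma-(b_j-\tau_j+\tau_i)_+. \tag{16}$$

Define
$$y_0=0,\qquad y_j=\max\Big\{y_{j-1},\ \max_{0\le i<j}(y_i+w_{ij})\Big\}.$$
By induction on $j$,
$$\sigma_{jr+1}(X_j\cdots X_1)\lesssim\nu^{-\alpha(a_1+\dots+a_j)-y_j/2}. \tag{17}$$
Indeed, if $y_j=y_{j-1}$, use the bound on $\|X_j\|$. If $y_j=y_i+w_{ij}$, split the product after $X_i$ and use (2) and (16).

Put $x_j=y_j-y_{j-1}\ge0$. For $i<j$,
$$\sum_{i<l<j}x_l=y_{j-1}-y_i\ge\gamma-(b_{j-1}-\tau_{j-1}+\tau_i)_+=\gamma-(a_j-\tau_j+\tau_i)_+.$$
The inequality follows from the definition of $y_{j-1}$ if $i<j-1$, and from $b_{j-1}\ge\gamma$ if $i=j-1$. When the left side is less than $\gamma$, the positive part is nonzero, and (10) follows. Lemma 3.2 and (17) now show that the term has
$$\sigma_{Jr+1}\lesssim\nu^{-s_*(Q-2)}.$$

*Step 4: conclusion.* Summing over all terms, we obtain $A_n^L=Y+Z$ with $\operatorname{rank}Z\lesssim n^\gamma$ and $\|Y\|\lesssim\nu^{-s_*(Q-2)}$. By the choice of $Q$, we have $\|Y\|\le\Gamma^{-s'L}$ for large $n$. Apply Lemma 2.1(i) with $1+\eta=s'/s$. ∎

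**Proposition 3.5.** *If $f_1,\dots,f_k\in\mathcal C^\alpha$ and $s<\alpha$, then $N_{n,\epsilon}=O(1)$.*

*Proof.* Fix $\beta\in(s,\alpha)$ and let $We_j=(1+|j|)^{-\beta}e_j$. On trigonometric polynomials, define
$$K_d(u)=WS_d(u)W^{-1}-d^{-\beta}S_d(u).$$

Suppose that $u$ has degree at most $b$, a positive integer. The matrix $S_1(u)$ is block tridiagonal with blocks of size $b$, and the weights in equal or adjacent blocks have ratio at most $(1+2b)^\beta$. Also $S_d(u)=S_1(u)S_d(1)$ and $\|WS_d(1)W^{-1}\|\le1$. Therefore
$$\|K_d(u)\|\le4(1+2b)^\beta\|u\|_\infty.$$
This operator is compact, because $K_d(e_c)$ maps $e_j$ to $o(1)\,e_{dj+c}$ as $|j|\to\infty$.

Each $f_i$ is a sum over $l\ge0$ of polynomials of degree at most $2^l$ and norm $O(2^{-l\alpha})$. Since $\beta<\alpha$, the operator $K_{g_i}(f_i)$ is compact as well. Now
$$WT_{n,g_i}(f_i)W^{-1}=g_i^{-\beta}T_{n,g_i}(f_i)+PK_{g_i}(f_i)P.$$
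Fix $\epsilon'\in(\Gamma^{-\beta},\epsilon)$ and approximate the compact operators by operators of finite rank. We find that $WA_nW^{-1}$ is a matrix of norm at most $\epsilon'$ plus a matrix of rank bounded independently of $n$. Its norm is at most some constant $C>1$. Apply Lemma 2.1(i) to $C^{-1}WA_nW^{-1}$, with $L=1$ and radius $\epsilon/C$. ∎

*Proof of Theorem 3.1.* Parts (a) and (d) are Propositions 3.1 and 3.5. The upper bound in (b) follows from Propositions 3.3 and 3.4 and from $N_{n,\epsilon}\le n$. The first statement of (c) is Proposition 3.2. The lower bounds in (b) and (c) are Examples 1 and 2 of Section 5. ∎

**Remark 3.1.** For $\alpha\ge\frac14$, formula (5) simplifies to
$$\gamma_\alpha(s)=\begin{cases}0,& s\le\alpha,\\[2pt] \dfrac{2(s-\alpha)}{2s+1},&\alpha\le s\le2\alpha+\frac12,\\[6pt] 1-\dfrac{2\alpha}{2s-1},& s\ge2\alpha+\frac12.\end{cases}$$
To see this, let $y=\min(\gamma,1-\gamma)$ and let $x=\gamma/p\in\mathcal X_\gamma$ with $p\ge2$. Then $x\le y$ and
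$$\frac{(1-x)(1-y)}{xy}\ge3\ge1+\frac1{2\alpha},$$
which gives $\varphi(x)\ge\varphi(y)$. So the indices $p\ge2$ can be discarded. For small $\alpha$ they are needed: the value $\gamma_{1/16}(1/2)=1/2$ is attained only at $p=2$.

## 4. Extension to the block and multilevel setting

Let $n$ and $g$ be vectors of $d$ positive integers, and let $f$ be an integrable function on $\mathbb T^d$ with values in the $p\times p$ matrices. Put $T_{n,g}(f)=[\hat f_{r-g\circ j}]$, where $\circ$ is the componentwise product and $0\le r_i,j_i<n_i$. This matrix has order $\nu=p\,n_1\cdots n_d$.

**Theorem 4.1.** *Let $A_n$ be a fixed finite sum of finite products of such matrices. Suppose that every product has a factor with $g\ne(1,\dots,1)$. Then $N_{n,\epsilon}=o(\nu)$ for every $\epsilon>0$, as $\min_in_i\to\infty$.*

*Proof.* The integral representation in Proposition 3.1 gives
$$\|T_{n,g}(f)\|_1\le n_1\cdots n_d\int_{\mathbb T^d}\|f(t)\|_1\,dt.$$
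Form $B_n$ from multivariate Fejér means. Then (8) holds with $\nu$ in place of $n$. Here $m$ is the largest number of factors in a term of $A_n^L$, and $C$ is independent of $n$, $j$ and $\delta$.

Each term of $B_n^L$ has total dilation at least $2^{L/d}$ in some coordinate. Let the means have degree at most $b$ in each variable. By (4), block column $j$ of $B_n^L$ vanishes whenever $j_i\ge2^{-L/d}n_i+mb$ for all $i$. Hence
$$\operatorname{rank}B_n^L\le\big(d\,2^{-L/d}+o(1)\big)\nu.$$
Choose $L$ with $d\,2^{-L/d}<c$. The last paragraph of the proof of Proposition 3.1 then applies with $\nu$ in place of $n$. ∎

## 5. Some extremal examples

It suffices to construct examples with one factor. Indeed, take $f_1=f$ and $f_2=\dots=f_k=1$, and put $g'=\Gamma/g_1$. The columns of $A_{g'n}$ of index at least $n$ vanish, and its leading $n\times n$ block is $T_{n,\Gamma}(f)$. So these two matrices have the same nonzero eigenvalues.

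Below, the variables $\omega_a$ are independent and uniform on the unit circle, and $\operatorname{spr}$ is the spectral radius. Put
$$\Lambda_N(X)=\frac1N\sum_{i\le N}\log|\lambda_i(X)|=\frac1N\log\operatorname{spr}\big(\wedge^NX\big).$$
We use three classical facts.

- **(F1)** (Salem–Zygmund; see [4, Chapter 6].) For $M\ge2$, we have $\mathbb E\big\|\sum_{a=1}^{M-1}\omega_ae^{iat}\big\|_\infty\le C\sqrt{M\log M}$, with an absolute constant $C$.
- **(F2)** (Vesentini [12].) If a matrix $X(\zeta)$ depends holomorphically on $\zeta$, then $\log\operatorname{spr}X(\zeta)$ is subharmonic or identically $-\infty$. The same therefore holds for $\Lambda_N(X(\zeta))$.
- **(F3)** A nonzero polynomial $\Phi$ with integer coefficients has Mahler measure at least one, that is, $\mathbb E\log|\Phi(\omega)|\ge0$. This follows from Jensen's formula, applied in one variable at a time.

**Lemma 5.1.** *Let $K,\ell$ be positive integers and $0<\delta\le1$. Put*
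$$q=\Gamma^K-1,\qquad M=\Gamma^\ell,\qquad n=qM,\qquad v(t)=\delta\sum_{a=1}^{M-1}\omega_ae^{-iqat}.$$
*Call a pair $(N,\theta)$ admissible if it equals $(q,1/\ell)$, or $(\Gamma^{p\ell}-1,\ p/K)$ for a positive integer $p\le K/\ell$. For every admissible pair,*
$$\mathbb E\,\Lambda_N\big(T_{n,\Gamma}(1+v)\big)\ge\theta\log\delta.$$

*Proof.* The matrix $T=T_{n,\Gamma}(1+v)$ is the weighted adjacency matrix of a directed graph on $\{0,\dots,n-1\}$. Its edges are $j\to\Gamma j-qa$ with $0\le a<M$. An edge has weight $1$ if $a=0$. Otherwise it has weight $\delta\omega_a$, and we call it a *jump*.

Every edge multiplies the residue modulo $q$ by $\Gamma$. Since $\Gamma^K\equiv1\pmod q$, we have $T^K=\bigoplus_{\rho=0}^{q-1}H_\rho$, with one block of order $M$ for each residue. Choosing one eigenvalue from each of the first $N$ blocks gives
$$\Lambda_N(T)\ge\frac1{KN}\sum_{\rho<N}\log\operatorname{spr}H_\rho. \tag{18}$$

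We next construct closed walks with few jumps. Starting from $j\in[0,q)$, take $\ell-1$ steps with $a=0$, and then one step with $a=\lfloor Mj/q\rfloor$. This *round* stays in $[0,n)$, contains at most one jump, and ends at $Mj\bmod q$. Now let $\rho<N$.

- If $(N,\theta)=(q,1/\ell)$, perform $K$ rounds from $\rho$. This gives a closed walk of length $K\ell$ with at most $K$ jumps.
- If $(N,\theta)=(\Gamma^{p\ell}-1,p/K)$, take $K-p\ell$ steps with $a=0$, reaching $\Gamma^{K-p\ell}\rho<q$, and then perform $p$ rounds. This gives a closed walk of length $K$ with at most $p$ jumps.

Repeating these walks, we obtain, for arbitrarily large $h$, a closed walk from $\rho$ of length $Kh$ with at most $\theta Kh$ jumps.

Write $\operatorname{tr}H_\rho^h=\Phi(\delta\omega)$. The polynomial $\Phi$ counts closed walks, so its coefficients are nonnegative integers. Its lowest nonzero homogeneous part $\Phi_0$ therefore has degree $j_0\le\theta Kh$. Replace $\omega$ by $\zeta\omega$, which has the same law when $|\zeta|=1$, and apply Jensen's formula in $\zeta$. With (F3), this gives
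$$\mathbb E\log|\Phi(\delta\omega)|\ge j_0\log\delta+\mathbb E\log|\Phi_0(\omega)|\ge\theta Kh\log\delta.$$
Since $|\operatorname{tr}H_\rho^h|\le M(\operatorname{spr}H_\rho)^h$, letting $h\to\infty$ gives $\mathbb E\log\operatorname{spr}H_\rho\ge\theta K\log\delta$. Insert this in (18). ∎

We now combine infinitely many scales in a single symbol.

**Proposition 5.1.** *Let $\alpha\ge0$. For each $j\ge1$, let $K_j$ be a positive integer, let $n_j=(\Gamma^{K_j}-1)\Gamma^j$, and let $(N_j,\theta_j)$ be admissible for $K=K_j$ and $\ell=j$. Suppose that*
$$\theta_j\big(\alpha\log_\Gamma n_j+j/2\big)\longrightarrow s_0<s.$$
*Then there are $c>0$ and $f\in\mathcal C^\alpha$ with $\|f\|_\infty=1$ such that, for infinitely many $j$, the matrix $T_{n_j,\Gamma}(f)$ has at least $cN_j$ eigenvalues of modulus at least $\Gamma^{-s}$.*

*Proof.* Let $0<\kappa<1$. Take independent polynomials $v_j$ as in Lemma 5.1, with
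$$\delta_j=\kappa j^{-3}n_j^{-\alpha}\Gamma^{-j/2},$$
and put $u=1+\sum_jv_j$. By (F1), the variable $\Xi=\sum_jn_j^\alpha\|v_j\|_\infty$ satisfies $\mathbb E\,\Xi\le C\kappa$, with $C$ depending only on $\Gamma$. Thus the series converges uniformly almost surely.

Since $\deg v_j<n_j$ and $\sum_{n_j>b}\|v_j\|_\infty\le\Xi\, b^{-\alpha}$, we have $u\in\mathcal C^\alpha$ almost surely. Since $\hat u_0=1$, we also have $0\le\log\|u\|_\infty\le\Xi$.

For $|\zeta|=1$, the symbol $1+v_j+\zeta(u-1-v_j)$ has the same law as $u$. Apply the submean inequality from (F2) at $\zeta=0$, and take expectations. The integrands are bounded above by $\Xi$, so the order of integration can be exchanged. With Lemma 5.1, we obtain
$$\mathbb E\,\Lambda_{N_j}\big(T_{n_j,\Gamma}(u)\big)\ge\mathbb E\,\Lambda_{N_j}\big(T_{n_j,\Gamma}(1+v_j)\big)\ge\theta_j\log\delta_j.$$
The right side tends to $-s_0\log\Gamma$, because $\theta_j\le1/j$.

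Put $f=u/\|u\|_\infty$ and $Y_j=\Lambda_{N_j}(T_{n_j,\Gamma}(f))\le0$. The reverse Fatou lemma gives
$$\mathbb E\limsup_jY_j\ge-s_0\log\Gamma-C\kappa.$$
Fix $s'\in(s_0,s)$ and take $\kappa$ small. Some realization $f\in\mathcal C^\alpha$ then satisfies $Y_j\ge-s'\log\Gamma$ for infinitely many $j$.

For such a $j$, suppose that exactly $N$ of the first $N_j$ eigenvalues have modulus at least $\Gamma^{-s}$. All eigenvalues have modulus at most one, so $Y_j\le-(1-N/N_j)s\log\Gamma$. Hence $N\ge(1-s'/s)N_j$. ∎

**Example 1 (lower bound in Theorem 3.1(b)).** There is nothing to prove if $\gamma_\alpha(s)=0$. Otherwise let $0<\gamma<\gamma_\alpha(s)$. By (6), there is $x\in\mathcal X_\gamma$ with $\varphi(x)<s$. Take $K_j=\lceil j(1-x)/x\rceil$, so that $\log_\Gamma n_j=j/x+O(1)$.

If $x=1-\gamma$, use the pair $(\Gamma^{K_j}-1,\ 1/j)$. If $x=\gamma/p\le1-\gamma$, then $K_j\ge pj$, and we use $(\Gamma^{pj}-1,\ p/K_j)$. In both cases $N_j\asymp n_j^\gamma$ and $j\theta_j\to\gamma/(1-x)$. Therefore
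$$s_0=\frac\gamma{1-x}\Big(\frac\alpha x+\frac12\Big)=\varphi(x)<s.$$
Proposition 5.1 gives symbols in $\mathcal C^\alpha$ and $c'>0$ with $N_{n,\epsilon}\ge c'n^\gamma$ for infinitely many $n=g'n_j$. Now let $\gamma$ increase to $\gamma_\alpha(s)$.

**Example 2 (lower bound in Theorem 3.1(c)).** Let $s>\frac12$ and $\eta_n\to0$. Take $\alpha=0$ and the pair $(\Gamma^{K_j}-1,\ 1/j)$. Then $s_0=\frac12$, whatever the choice of $K_j$. Choose $K_j$ so large that $\eta_n\le\Gamma^{-j}/j$ for all $n\ge n_j$. Proposition 5.1 gives continuous symbols for which
$$N_{n,\epsilon}\ge\frac c{g'}\,\Gamma^{-j}n\ge\eta_nn$$
for infinitely many $n=g'n_j$. This completes the proof of Theorem 3.1.

## 6. Conclusion and open problems

When the total dilation is at least two, integrability alone makes the eigenvalues of a product of $g$-Toeplitz matrices cluster at zero. For normalized symbols in $\mathcal C^\alpha$, the worst-case exponent of the number of outliers is exactly (5). By Theorem 3.1(b) and (d), the cluster is strong for $C^\infty$ symbols and can fail to be strong at every finite smoothness.

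The lower bounds concern specially constructed symbols and hold along subsequences, so a given symbol may have far fewer outliers. For merely bounded symbols and $s<\frac12$, we have only placed the worst-case exponent between $2s$ and $1/(2-2s)$. Its exact value remains open, as do the sharp exponents in the multilevel setting.
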